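# CHERNOFF-TYPE BOUNDS FROM MEAN SQUARE COMPARISON OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

This paper compares the empirical means of two stationary Markov chains on a finite set with the same stationary distribution. The first chain is arbitrary, and the second is irreducible, lazy and reversible. Suppose that, for all centered functions and run lengths, the first chain satisfies Kolmogorov's mean square maximal inequality with the asymptotic variance of the second. We prove that, for every function, every run length and every $p\ge2$, the $L^p$ error of the first chain is then at most a constant times that of the second. The constant depends only on the one in the maximal inequality. We also obtain a tail comparison, a Chernoff-type bound and a version of Peskun's theorem for all moments $p\ge 2$ at finite times. Examples show that the comparison fails for $1\le p<2$ and that, in continuous time, the maximum cannot be omitted from the hypothesis.

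*AMS subject classifications.* 60F10, 60J10, 60E15.

*Key words and phrases.* Markov chain, Chernoff bound, Peskun ordering, maximal inequality, capacity.

## 1. Introduction

Let $\pi$ be a positive probability on a finite set $G$, and let $(X_i)$ be a stationary Markov chain with transition matrix $P$ and marginal $\pi$. For $f:G\to\mathbb R$, put
$$S_n^P(f)=\sum_{i=1}^n f(X_i),\qquad M_n^P(f)=\max_{k\le n}|S_k^P(f)|.$$
When $\pi f=0$, the variable $S_n^P(f)/n$ is the error of a simulation of length $n$. Samplers are usually compared through the variance of this error, whereas confidence statements depend on its tails. We ask whether a chain which does as well as another in mean square must also do as well in all higher moments.

Gillman (1998) and Lezaud (1998) obtained exponential bounds in terms of the spectral gap by perturbing the Perron–Frobenius eigenvalue. Lezaud treated a nonreversible chain through the gap of a reversible chain attached to it. León and Perron (2004) and Paulin (2015) sharpened these bounds, and Naor, Rao and Regev (2020) proved a moment version. In continuous time, Wu (2000) used the whole symmetrized Dirichlet form in place of the gap; see also Cattiaux and Guillin (2008).

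Symmetrization can miss the acceleration for which nonreversible samplers are designed. Chatterjee (2023) therefore studied the second smallest singular value of $I-P$. Huang and Li (2024) derived an exponential bound from it. Zhu (2026) obtained the full Bernstein form, as a case of a general bound in terms of an operator norm of the resolvent. On the other side, the ordering of Peskun (1973) and Tierney (1998), and its nonreversible extension by Andrieu and Livingstone (2021), compare the actual errors of two samplers, but through their asymptotic variances.

Our result compares the actual errors in all moments $p\ge2$, under an assumption on second moments alone. Throughout, $Q$ is an irreducible transition matrix on $G$ which is reversible for $\pi$ and *lazy*, that is, $Q(y,y)\ge1/2$ for all $y$. For centered $g$, its asymptotic variance is
$$\sigma_Q^2(g)=\lim_{n\to\infty} n^{-1}\mathbb E S_n^Q(g)^2=\pi\big(g\,(I+Q)(I-Q)^{-1}g\big).$$
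The letters $C,c$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.1.** *Let $Q$ be irreducible, lazy and reversible for $\pi$, and let $P$ be any transition matrix with stationary distribution $\pi$. Let $p\ge2$, $n\ge1$, $m=\lceil n/p\rceil$ and $K\ge1$. Assume that*
$$\mathbb E M_m^P(g)^2\le K^2m\,\sigma_Q^2(g)\quad\text{for every centered } g.\tag{1}$$
*Then, for every $f:G\to\mathbb R$,*
$$\|M_n^P(f)\|_p\le CK^2\,\|S_n^Q(f)\|_p.\tag{2}$$
*If $p\ge3$, then also, for every $x>0$,*
$$\mathbb P\big[M_n^P(f)\ge K^2x\big]\le C^p\,\mathbb E\min\big\{|S_n^Q(f)/x|^2,\ |S_n^Q(f)/x|^p\big\}.\tag{3}$$
*If in addition $\mathbb E S_m^P(g)^2\le K_0^2m\sigma_Q^2(g)$ for all centered $g$, with $1\le K_0\le K$, then $K^2$ may be replaced by $KK_0$ in (2) and (3).*

In particular, the perturbed eigenvalue of the reversible chain controls the other chain. Let $\beta_0(\theta)$ be the largest eigenvalue of the matrix $(Q(y,z)e^{\theta f(z)})$.

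**COROLLARY 1.2.** *With $P,Q$ as above, assume (1) for every $m$. Then, for all $f$, $n$ and $\gamma,\theta>0$,*
$$\mathbb P\big[M_n^P(f)\ge CK^2n\gamma\big]\le2e^{-n\theta\gamma}\max\{\beta_0(\theta),\beta_0(-\theta)\}^n.$$

Peskun's theorem also extends to higher moments. Write $\mathcal E_P(u)=\pi(u(I-P)u)$.

**COROLLARY 1.3.** *With $P,Q$ as above, assume that $\mathcal E_Q\le\kappa\,\mathcal E_P$ for some $\kappa\ge1$. Then (1) holds for every $m$ with $K=5\sqrt\kappa$. Hence, for all $f$, $n$ and $p\ge2$,*
$$\|M_n^P(f)\|_p\le C\kappa\,\|S_n^Q(f)\|_p.$$

**REMARK 1.** Since $Q$ is lazy, $\mathbb ES_n^Q(g)^2\le n\sigma_Q^2(g)$. The case $p=2$ of (2) therefore gives back (1) at run length $n$, with another constant. Thus the validity of (1) at all run lengths is necessary and sufficient for the comparison of all moments $p\ge2$ at all run lengths.

**REMARK 2.** Condition (1) can hold when $\mathcal E_P$ is much smaller than $\mathcal E_Q$, so the theorem retains the gain due to nonreversibility. For instance, Zhu's Bernstein inequality under a singular value gap follows, up to constants, from the simplest choice of $Q$ (Section 4.3).

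**REMARK 3.** For an initial distribution $q$ and $N_q=\|q/\pi\|_2$, the Cauchy–Schwarz inequality gives $\mathbb P_q[A]\le N_q\mathbb P[A]^{1/2}$. The tail bounds thus extend to nonstationary starts. Our absolute constants are large, and we do not improve the numerical constants in the known spectral gap bounds.

The proof applies (1) to localized versions of $f$. For a set $B$, we multiply $f$ by the probability that the reversible chain hits $B$. Section 2 estimates this product through an exact description of the sum accumulated between the first and last visits to $B$. Section 3 shows that such local mean square estimates control all moments $p\geq 2$ of an arbitrary chain. It then proves Theorem 1.1 and treats lifted samplers and continuous time. Section 4 gives three ways of checking (1). Section 5 discusses simulation and the limits of the theorem.

## 2. Reversible chains stopped at an exponential time

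Fix $f,p,n,m$ as in Theorem 1.1 and put $r=p/2$. Let $(Y_t)$ be the stationary continuous-time chain with generator $Q-I$, and let $T$ be an independent exponential time of mean $m$. Define
$$H_t=\int_0^tf(Y_s)\,ds,\qquad\Omega=\sup_{s,t\le T}|H_t-H_s|.$$
The operator $R=(I+m(I-Q))^{-1}$ satisfies $Rg(y)=\mathbb E_yg(Y_T)$. For any $g$, the function $u=mRg$ satisfies
$$g=u/m+(I-Q)u,\qquad\|g\|_*^2:=m^2\pi(gRg)=\|u\|_2^2+m\mathcal E_Q(u).\tag{4}$$

For $B\subset G$, let $T_B$ be the first time at which $Y$ is in $B$, and set
$$e_B(y)=\mathbb P_y[T_B<T],\qquad\operatorname{cap}(B)=\pi e_B,\qquad\mu_B=R^{-1}e_B.$$
We have $e_B=1$ on $B$. Conditioning on the first jump shows that $\mu_B=0$ outside $B$. Therefore
$$\pi(\mu_Be_B)=\pi\mu_B=\operatorname{cap}(B),\qquad\|\mu_B\|_*^2=m^2\operatorname{cap}(B).\tag{5}$$

On $\{T_B<T\}$, let $\Sigma_B$ be the integral of $f(Y_s)$ from $T_B$ to $\sup\{s<T:Y_s\in B\}$. The next lemma says that $\Sigma_B$ is a scale mixture of exponential variables. Such mixtures are classical for hitting times of reversible chains [Keilson (1979)]. The computation is a form of Kac's moment formula [see Fitzsimmons and Pitman (1999)].

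**LEMMA 2.1.** *There is a finitely supported measure $\nu$ on $\mathbb R$, with mass $\operatorname{cap}(B)$ and second moment $\|fe_B\|_*^2$, such that for every Borel $\varphi\ge0$,*
$$\mathbb E[\varphi(\Sigma_B);T_B<T]=\int\!\!\int_0^\infty\varphi(zs)e^{-s}\,ds\,\nu(dz).$$
*Consequently, for every $\lambda>0$,*
$$p^2\|fe_B\|_*^2\le\lambda^2\operatorname{cap}(B)+e^p\,\mathbb E[\Omega^2;\Omega>\lambda].\tag{6}$$

PROOF. Let $D$ be multiplication by $f$. The operator $A=mRD$ is self-adjoint for the inner product $[g,h]=\pi(gR^{-1}h)$, since $[Ag,h]=m\pi(fgh)$. Let $\nu$ be its spectral measure at the vector $e_B$. By (5), $\nu$ has mass $\operatorname{cap}(B)$. For $k\ge1$,
$$\int z^k\,d\nu=m^k\pi\big(e_B\,D(RD)^{k-1}e_B\big).$$
For $k=2$ this is $\|fe_B\|_*^2$.

Expand $\Sigma_B^k$ as an integral over ordered times and apply the Markov property at the last of them:
$$\mathbb E[\Sigma_B^k;T_B<T]=k!\int_{0<s_1<\dots<s_k}e^{-s_k/m}\,\mathbb E\Big[\mathbf 1_{\{T_B\le s_1\}}\,e_B(Y_{s_k})\prod_{i=1}^kf(Y_{s_i})\Big]\,ds.$$
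Integration over each gap $s_{i+1}-s_i$ produces the operator $mR$. For the first time, reversibility gives
$$\int_0^\infty e^{-s/m}\,\mathbb P[T_B\le s,\,Y_s=y]\,ds=\pi(y)\int_0^\infty e^{-s/m}\,\mathbb P_y[T_B\le s]\,ds=m\pi(y)e_B(y).$$
Hence $\mathbb E[\Sigma_B^k;T_B<T]=k!\int z^kd\nu$ for all $k\ge0$. Since $\nu$ has bounded support, these moments determine the distribution. This proves the first assertion.

Finally, $|\Sigma_B|\le\Omega$. Restricting the integral to $|z|>\lambda/p$ and $s>p$, we get
$$\mathbb E[\Omega^2;\Omega>\lambda]\ge p^2e^{-p}\int_{|z|>\lambda/p}z^2\,d\nu.$$
The rest of $\int z^2d\nu$ is at most $(\lambda/p)^2\operatorname{cap}(B)$, and (6) follows. □

We now compare $\Omega$ with the single sum $S_n^Q(f)$. For $x\in(0,\infty]$, let $\psi$ be the even function equal to $|w|^r$ on $[-x,x]$ and continued by its tangent lines outside. Put $\Phi=\psi^2$. Both functions are convex, $\Phi(aw)\le a^p\Phi(w)$ for $a\ge1$, and
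$$w^2(|w|\wedge x)^{p-2}\le\Phi(w)\le r^2w^2(|w|\wedge x)^{p-2}.\tag{7}$$

**LEMMA 2.2.** *If $n>p$, then $\mathbb E\Phi(\Omega)\le C^p\,\mathbb E\Phi(S_n^Q(f))$.*

PROOF. In this proof $(X_i)$ has transition matrix $Q$ and $S_k=S_k^Q(f)$. Write $Q=(I+Q_0)/2$, with $Q_0$ stochastic. We may assume $f\ne0$, so that $\alpha=\mathbb E\Phi(S_n)>0$. Define
$$\|\xi\|=\inf\{a>0:\mathbb E\Phi(\xi/a)\le\alpha\}.$$
This norm depends only on the law of $\xi$, and $\|S_n\|\le1$. Conditional expectations contract it, and so do $Q$ and $Q_0$ acting on functions on $(G,\pi)$.

*Other run lengths.* Put $u_k=\sum_{0\le j<k}Q^jf$ and $v=n^{-1}\sum_{k=1}^nu_k$. By reversibility,
$$\mathbb E[S_n\mid X_k]=(u_k+u_{n+1-k}-f)(X_k).$$
The case $k=1$ gives $\|u_n\|\le1$, and averaging over $k$ gives $\|2v-f\|\le1$. Moreover,
$$f=(I-Q)v+Qu_n/n,\qquad(I+Q)f=(I-Q)(2v-f)+2Qu_n/n.$$
Since $I+Q=(3I+Q_0)/2$, the second identity yields $\|f\|\le\|(I+Q)f\|\le4$. Hence $\|v\|\le5/2$. The first identity then gives $\|u_k\|\le2\|v\|+1\le6$ for $k\le n$. As
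$$S_k=\mathbb E[S_n\mid X_1,\dots,X_k]-Qu_{n-k}(X_k),$$
we have $\|S_k\|\le7$ for $k\le n$. Cutting a longer sum into blocks, we obtain
$$\mathbb E\Phi(S_k)\le7^p(1+k/n)^p\alpha\quad\text{for all }k.\tag{8}$$

*The exponential time.* Construct $Y$ from two independent Poisson processes of rate $1/2$. At a point of the first, called a move, $Y$ makes a $Q_0$-step. At a point of the second it stays put. The successive states form a $Q$-chain, independent of the total number $L$ of points before $T$. Since $\mathbb P[L\ge k]\le e^{-k/(m+1)}$, we have $\|L\|_p\le p(m+1)\le3n$. Thus (8) gives $\mathbb E\Phi(S_{L+1})\le35^p\alpha$.

The moves cut $[0,T]$ into intervals. Let $\Gamma$ be the sum of the values of $f(Y)$ on these intervals, each interval counted once. Conditioning on $T$, on the times of the moves and on the states gives $S_{L+1}$ the conditional mean $\Gamma+H_T/2$. Now condition only on the number of intervals and on the states. The lengths of the intervals are then i.i.d. exponential with rate $1/2+1/m$, so the conditional mean is $a\Gamma$ for a constant $a\ge1$. Writing $H_T=2(\Gamma+H_T/2)-2\Gamma$ and using Jensen's inequality, we get
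$$\mathbb E\Phi(H_T)\le4^p\,\mathbb E\Phi(S_{L+1})\le140^p\alpha.$$

*The maximum.* We use forward and backward martingales, following Lyons and Zheng (1988). Let $F_t$ be the conditional expectation of $H_T$ given the history up to time $t$ of the process killed at $T$. For $t<T$,
$$F_t=H_t+mRf(Y_t).$$
Let $F'$ be the same functional of the path reversed at $T$. It has the same law as $F$. At each $t\in(0,T)$ which is not a jump time,
$$F_t-F'_{T-t}=2H_t-H_T.$$
Therefore $\Omega\le\sup|F|+\sup|F'|$. Doob's inequality for the submartingale $\psi(F_t)$ gives $\mathbb E\Phi(\sup|F|)\le4\,\mathbb E\Phi(H_T)$. Hence $\mathbb E\Phi(\Omega)\le4\cdot280^p\alpha$. □

## 3. Comparison of the two chains

### 3.1. From local mean squares to all moments

Let $(X_i)_{i\ge1}$ now have the arbitrary transition matrix $P$. Let $\zeta$ be an independent geometric variable, with $\mathbb P[\zeta\ge k]=(1-1/m)^{k-1}$. After time $\zeta$, send the chain to a cemetery state at which all functions vanish. Define
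$$M(g)=\max_{k\le\zeta}|S_k^P(g)|,\qquad\operatorname{hit}(B)=\mathbb P[X_k\in B\text{ for some }k\le\zeta],$$
$$V(B)=\inf\{\mathbb EM(g)^2:\ g=f\text{ on }B\}.$$
Note that $V(\emptyset)=0$.

Condition (9) below is in the spirit of the capacitary conditions of Maz'ya (1985). The proof uses the stopping and integration technique of Garsia (1973) and Burkholder (1973).

**PROPOSITION 3.1.** *Let $p\ge2$ and let $W\ge0$ be a random variable. Assume that, for all $B\subset G$ and $\lambda>0$,*
$$p^2V(B)\le\lambda^2\operatorname{hit}(B)+e^p\,\mathbb E[W^2;W>\lambda].\tag{9}$$
*Then $\|M(f)\|_p\le C\|W\|_p$. If $p\ge3$, then for every $x>0$,*
$$\mathbb E(M(f)\wedge x)^p\le C^p\,\mathbb E\big[W^2(W\wedge x)^{p-2}\big].$$

PROOF. For $p=2$, take $B=G$ and let $\lambda\to0$. Assume from now on that $p>2$, and fix $x\in(0,\infty]$. With $r=p/2$, put
$$Z=M(f)\wedge x,\qquad U(y)=\mathbb E[Z^r\mid X_1=y]^{1/r},\qquad U^*=\max_kU(X_k).$$
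Let $B_u=\{y:U(y)>u\}$, so that $\operatorname{hit}(B_u)=\mathbb P[U^*>u]$. For a stopping time $\tau$, let $Z_\tau$ be the variable $Z$ computed from the path $X_\tau,X_{\tau+1},\dots$. Its conditional $r$th moment given the past up to $\tau$ is $U(X_\tau)^r$. Finally, set
$$\mathcal I=\int_0^xu^{p-3}\,p^2V(B_u)\,du.$$
The set $B_u$ is empty for $u\ge\max U$, and $\max U\le x$. Since $V$ is bounded and $p>2$, the integral $\mathcal I$ is finite.

*Step 1: $Z$ is controlled by $U^*$.* For $0<\lambda<x$, let $\tau$ be the first $k$ with $|S_k^P(f)|>\lambda$. Then $\{\tau<\infty\}=\{Z>\lambda\}$, and $Z\le\lambda+Z_\tau$ on this event. Hence
$$\mathbb E(Z-\lambda)_+^r\le\mathbb E[(U^*)^r;Z>\lambda].$$
Integrate against $r\lambda^{r-1}d\lambda$, keeping only $\lambda\le Z/2$ on the left. This gives $4^{-r}\mathbb EZ^{p}\le\mathbb E(U^*Z)^r$. By the Cauchy–Schwarz inequality,
$$\|Z\|_p\le4\|U^*\|_p.\tag{10}$$

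*Step 2: $U^*$ is controlled by $\mathcal I$.* Fix $u>0$ and put $u'=8^{-1/r}u$. Let $\tau$ be the first time at which the chain is in $B_u$. Let $\rho$ be the first $k\ge\tau$ such that
$$U(X_k)\le u'\qquad\text{or}\qquad\Big|\sum_{i=\tau}^kf(X_i)\Big|>\frac up.$$
On $\{\tau<\infty\}$, the time $\rho$ is finite because of the killing, and $Z_\tau\le u/p+Z_\rho$. Minkowski's inequality on this event gives
$$(u-u/p)^r\operatorname{hit}(B_u)\le\mathbb E[U(X_\rho)^r;\tau<\infty].$$
Let $F_u=\{\tau<\infty,\ U(X_\rho)>u'\}$. Since $(1-1/p)^r\ge1/2$ and $(u')^r=u^r/8$, we obtain
$$\tfrac38u^r\operatorname{hit}(B_u)\le\mathbb E[(U^*)^r;F_u]\le16u^r\,\mathbb P[F_u]+\mathbb E\big[(U^*)^r;(U^*)^r>16u^r\big].\tag{11}$$

On $F_u$, the states $X_\tau,\dots,X_\rho$ all lie in $B_{u'}$, and the sum of $f$ over them exceeds $u/p$ in absolute value. So every $g$ which equals $f$ on $B_{u'}$ satisfies $M(g)>u/(2p)$ on $F_u$. By Chebyshev's inequality,
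$$\mathbb P[F_u]\le4p^2V(B_{u'})/u^2.$$
Insert this in (11) and integrate against $u^{r-1}du$ over $(0,\infty)$:
$$\frac3{8p}\mathbb E(U^*)^p\le64\cdot8^{(p-2)/r}\,\mathcal I+\frac1{8p}\mathbb E(U^*)^p.$$
As $8^{(p-2)/r}\le64$, it follows that
$$\mathbb E(U^*)^p\le2^{14}p\,\mathcal I.\tag{12}$$

*Step 3: absorption.* Apply (9) to $B_u$ with $\lambda=u/256$ and integrate:
$$\mathcal I\le\frac{2^{-16}}p\mathbb E(U^*)^p+\frac{e^p\,256^{p-2}}{p-2}\,\mathbb E\big[W^2(W\wedge x)^{p-2}\big].$$
By (12), the first term on the right is at most $\mathcal I/4$. Using (10) and (12) again, we conclude that
$$(p-2)\big(\mathcal I+\mathbb EZ^p\big)\le C^p\,\mathbb E\big[W^2(W\wedge x)^{p-2}\big].\tag{13}$$
This proves both assertions for $p\ge3$.

*Step 4: the range $2<p<3$.* Take $x=\infty$, so that $Z=M(f)$. Fix $\lambda>0$ and a function $g$ equal to $f$ on $B_\lambda$, and put $h=f-g$. For $s\ge\lambda$, let $\tau$ be the first $k$ with $|S_k^P(h)|>s$. On $\{\tau<\infty\}$ we have $h(X_\tau)\ne0$, hence $U(X_\tau)\le\lambda$. Also $M(h)\le s+Z_\tau+2M(g)$. Since $r\ge1$,
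$$\mathbb E(M(h)-s)_+\le\mathbb E[\lambda+2M(g);\,M(h)>s].$$
Integration over $s\ge\lambda$ and the Cauchy–Schwarz inequality give
$$\|(M(h)-\lambda)_+\|_2\le2\lambda\,\mathbb P[M(h)>\lambda]^{1/2}+4\|M(g)\|_2.$$
Now use $|Z-M(h)|\le M(g)$ and Chebyshev's inequality, and minimize over $g$:
$$\|(Z-\lambda)_+\|_2\le2\lambda\,\mathbb P[Z>\lambda/2]^{1/2}+9V(B_\lambda)^{1/2}.$$
Therefore
$$\mathbb EZ^p=\frac{p(p-1)(p-2)}2\int_0^\infty\lambda^{p-3}\,\mathbb E(Z-\lambda)_+^2\,d\lambda\le C(p-2)\big(\mathbb EZ^p+\mathcal I\big).$$
By (13), this is at most $C\,\mathbb EW^p$. □

### 3.2. Proof of the main results

PROOF OF THEOREM 1.1. It suffices to prove the version with $KK_0$, since $K_0=K$ is always admissible.

Suppose first that $n\le p$. From any state, the $Q$-chain stays put during the whole run with probability at least $2^{-p}$. Hence $\|M_n^P(f)\|_p\le n\|f\|_p\le2\|S_n^Q(f)\|_p$, and
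$$\mathbb P[M_n^P(f)\ge x]\le n\,\pi\{|f|\ge x/n\}\le4^p\,\mathbb P[|S_n^Q(f)|\ge x].$$
These inequalities imply (2) and (3).

Now let $n>p$, so that $m\ge2$. Decompose an arbitrary $g$ as in (4). The function $(I-Q)u$ is centered, and its asymptotic variance under $Q$ is at most $2\mathcal E_Q(u)$. Therefore
$$\|M_m^P(g)\|_2\le\|u\|_2+K\sqrt{2m\mathcal E_Q(u)}\le\sqrt3K\|g\|_*.\tag{14}$$
In the same way, $\|S_m^P(g)\|_2\le\sqrt3K_0\|g\|_*$.

We apply these bounds to two functions. First take $g=fe_B$, which equals $f$ on $B$. Cut $\{1,\dots,\zeta\}$ into blocks of length at most $m$. Since $\|\lceil\zeta/m\rceil\|_2\le3$, we get
$$V(B)\le\mathbb EM(fe_B)^2\le9\,\mathbb EM_m^P(fe_B)^2\le27K^2\|fe_B\|_*^2.\tag{15}$$

Next take $g=\mu_B$. By (5), $S_m^P(\mu_B)$ has mean $m\operatorname{cap}(B)$ and second moment at most $3K_0^2m^2\operatorname{cap}(B)$. It vanishes unless one of $X_1,\dots,X_m$ is in $B$. By the Cauchy–Schwarz inequality, that event has probability at least $\operatorname{cap}(B)/(3K_0^2)$ for the chain without killing. Since $\mathbb P[\zeta\ge m]\ge1/e$,
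$$\operatorname{cap}(B)\le9K_0^2\operatorname{hit}(B).\tag{16}$$

Inequalities (6), (15) and (16) show, after rescaling $\lambda$, that (9) holds with
$$W=16KK_0\,\Omega.$$
The event $\{\zeta\ge n\}$ is independent of the chain and has probability at least $4^{-n/m}\ge4^{-p}$. On this event, $M(f)\ge M_n^P(f)$. Proposition 3.1 and Lemma 2.2 with $x=\infty$ thus give
$$\|M_n^P(f)\|_p\le4\|M(f)\|_p\le CKK_0\|\Omega\|_p\le CKK_0\|S_n^Q(f)\|_p.$$
For $p\ge3$, use Proposition 3.1 at the level $KK_0x$, followed by (7) and Lemma 2.2:
$$\mathbb E\big(M_n^P(f)\wedge KK_0x\big)^p\le(CKK_0)^p\,\mathbb E\big[S_n^Q(f)^2\,(|S_n^Q(f)|\wedge x)^{p-2}\big].$$
Markov's inequality now gives (3). □

PROOF OF COROLLARY 1.2. Summing (2) over even $p$ gives
$$\mathbb E\cosh\big(\theta M_n^P(f)/(CK^2)\big)\le\mathbb E\cosh\big(\theta S_n^Q(f)\big).$$
The operator $Q$ is nonnegative on $l^2(\pi)$ and $Q^{1/2}\mathbf 1=\mathbf 1$. Hence
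$$\mathbb Ee^{\pm\theta S_n^Q(f)}=\big\langle\mathbf 1,(Q^{1/2}e^{\pm\theta f}Q^{1/2})^n\mathbf 1\big\rangle_\pi\le\beta_0(\pm\theta)^n.$$
Conclude by Markov's inequality. □

### 3.3. Lifted chains and continuous time

The samplers of Diaconis, Holmes and Neal (2000) and of Turitsyn, Chertkov and Vucelja (2011) attach a direction to the state. Let $P$ act on $G\times\{-1,1\}$, with stationary distribution $\tilde\pi(y,\pm1)=\pi(y)/2$. Write $\bar z$ for the state $z$ with its direction reversed. We call $P$ *skew-reversible* if
$$\tilde\pi(z)P(z,z')=\tilde\pi(\bar z')P(\bar z',\bar z).$$
For such chains, (1) need only be checked on functions of the position.

**THEOREM 3.2.** *Let $P$ be skew-reversible on $G\times\{-1,1\}$, and let $Q$ be irreducible, lazy and reversible on $G$. Then Theorem 1.1 holds with $f$ and $g$ ranging over functions on $G$.*

PROOF. The case $n\le p$ is unchanged. For $n>p$, apply Proposition 3.1 on the larger space. Let $B$ be a subset of this space and $B'$ its projection on $G$. Reversing both time and the directions preserves the law of a stationary path, so $\operatorname{hit}(\bar B)=\operatorname{hit}(B)$. Thus $\operatorname{hit}(B'\times\{-1,1\})\le2\operatorname{hit}(B)$. The arguments for (15) and (16) give
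$$V(B)\le27K^2\|fe_{B'}\|_*^2,\qquad\operatorname{cap}(B')\le18K_0^2\operatorname{hit}(B).$$
The rest of the proof is the same. □

**THEOREM 3.3.** *Let $X$ and $Y$ be stationary continuous-time chains on $G$, with marginal $\pi$ and generators $\Lambda$ and $\Lambda'$. Assume that $\Lambda'$ is irreducible and reversible, and put $\sigma^2(g)=2\pi(g(-\Lambda')^{-1}g)$. Let $t>0$, $p\ge2$, $K\ge1$, and assume that*
$$\mathbb E\sup_{s\le t/p}\Big(\int_0^sg(X_v)\,dv\Big)^2\le K^2\,\frac tp\,\sigma^2(g)\quad\text{for every centered } g.$$
*Then (2), and (3) if $p\ge3$, hold with $\sup_{s\le t}|\int_0^sf(X_v)dv|$ and $\int_0^tf(Y_v)dv$ in place of $M_n^P(f)$ and $S_n^Q(f)$.*

PROOF. Take $P=I+t\Lambda/n$ and $Q=I+t\Lambda'/n$. For large $n$, both are stochastic and $Q$ is lazy. After multiplication by $t/n$, the sums and their maxima are bounded and converge in law to the corresponding integrals and maxima. The square roots of the two sides of (1), rescaled in this way, are seminorms on the finite-dimensional space of centered functions. They therefore converge uniformly on its unit sphere, and the limit on the right is a norm. So (1) holds with $2K$ for large $n$. Apply Theorem 1.1 and let $n\to\infty$. In (3), the extra factor 4 is absorbed by $C^p$, and the right side is continuous in $x$. □

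## 4. Checking the mean square condition

### 4.1. Dirichlet forms

We use the nonreversible form of the Lyons–Zheng decomposition [see Wu (1999)].

PROOF OF COROLLARY 1.3. Let $P^*$ be the adjoint of $P$ on $l^2(\pi)$, and let $P_s=(P+P^*)/2$. By hypothesis, $I-P_s\ge(I-Q)/\kappa$. A centered $g$ can thus be written as $g=(I-P_s)u$, with
$$\mathcal E_P(u)=\pi\big(g(I-P_s)^{-1}g\big)\le\kappa\,\pi\big(g(I-Q)^{-1}g\big)\le\kappa\,\sigma_Q^2(g).$$
Put $D_i=u(X_{i+1})-Pu(X_i)$ and $D_i'=u(X_{i-1})-P^*u(X_i)$. Then
$$2S_k^P(g)=\sum_{i=1}^k(D_i+D_i')-[u(X_{k+1})-u(X_k)]+[u(X_1)-u(X_0)].$$
Each $D_i$, each $D_i'$ and each bracket has second moment at most $2\mathcal E_P(u)$. The $D_i$ are forward martingale differences, and the $D_i'$ are backward ones. Let $a=(2m\mathcal E_P(u))^{1/2}$. By Doob's inequality, the maxima over $k\le m$ of the two sums have $L^2$ norms at most $2a$ and $3a$. The brackets contribute at most $2a$. Hence $\|M_m^P(g)\|_2\le7a/2\le5\sqrt{\kappa m}\,\sigma_Q(g)$. □

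### 4.2. Variances alone

The maximum can be dropped from (1) at the price of one logarithm.

**COROLLARY 4.1.** *In the setting of Theorem 1.1 or 3.2, replace (1) by the assumption that $\mathbb ES_k^P(g)^2\le K_0^2k\sigma_Q^2(g)$ for all $k\le n$ and all centered $g$, where $K_0\ge1$. Then, for all $f$ and $p\ge2$,*
$$\|M_n^P(f)\|_p\le CK_0^2\log(2n)\,\|S_n^Q(f)\|_p.$$

PROOF. We use the Rademacher–Menshov argument. Each interval $\{1,\dots,k\}$ with $k\le m$ is a union of dyadic blocks, at most one of each length. There are at most $m2^{-j}$ such blocks of length $2^j$. Hence
$$\|M_m^P(g)\|_2\le\sum_{2^j\le m}(m2^{-j})^{1/2}\|S_{2^j}^P(g)\|_2\le K_0(1+\log_2m)\sqrt m\,\sigma_Q(g).$$
Apply the last assertion of Theorem 1.1. □

### 4.3. The singular value gap

Let $\Pi$ be the matrix whose rows all equal $\pi$.

**COROLLARY 4.2.** *Suppose that $\|(I-P)u\|_2\ge\eta\|u\|_2$ for all centered $u$, where $0<\eta\le2$. Let $Q=(1-\eta/4)I+(\eta/4)\Pi$. Then (1) holds for every $m$ with an absolute constant $K$. Hence $\|M_n^P(f)\|_p\le C\|S_n^Q(f)\|_p$ for all $f$, $n$ and $p\ge2$.*

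PROOF. Since $\sigma_Q^2(g)\ge4\|g\|_2^2/\eta$, we must show that $\|M_m^P(g)\|_2\le C\sqrt{m/\eta}\,\|g\|_2$. For $m\le1/\eta$, this follows from the triangle inequality. Otherwise put $\ell=\lceil1/\eta\rceil$, so that $\ell\le\min(m,3/\eta)$. Write $g=(I-P)u$ with $\|u\|_2\le\|g\|_2/\eta$. With $D_i$ as above,
$$S_k^P(g)=\sum_{i=1}^kD_i+u(X_1)-u(X_{k+1}),\qquad\mathbb ED_i^2\le2\pi(ug)\le2\|g\|_2^2/\eta.$$
The maximum of $|S_k^P(g)|$ over multiples $k\le m$ of $\ell$ therefore has $L^2$ norm at most
$$2\sqrt{2m/\eta}\,\|g\|_2+2\sqrt{m/\ell}\,\|u\|_2.$$
The sums inside the blocks of length $\ell$ add at most $\sqrt{2m/\ell}\;\ell\|g\|_2$. Each term has the required order. □

Moment bounds for this one reversible chain now pass to $P$. Suppose that $\pi f=0$, $\|f\|_\infty\le1$ and $\|f\|_2^2\le b^2$. Inequality (11) of Lezaud (1998), for a reversible chain with gap $\varepsilon$, gives $\beta_0(\pm\theta)\le1+2b^2\theta^2/\varepsilon$ when $0<\theta\le\varepsilon/10$. Take $\varepsilon=\eta/4$ and $\theta=\varepsilon\gamma/(4b^2+10\gamma)$ in Corollary 1.2. After rescaling $\gamma$, we obtain
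$$\mathbb P[M_n^P(f)\ge n\gamma]\le2\exp\Big[-\frac{c\,n\eta\gamma^2}{b^2+\gamma}\Big].$$
Up to constants, this is the inequality of Zhu (2026), here in maximal form.

## 5. Consequences for simulation and limits of the comparison

Corollary 1.3 shows that three familiar conclusions about variances remain true, up to an absolute constant, for every run length and every $p\ge2$.

First, suppose that an irreducible reversible $P$ has smaller asymptotic variance than $Q$ for all functions. Then $(I-P)^{-1}\le(I-Q)^{-1}$ on centered functions, so $\mathcal E_Q\le\mathcal E_P$. The $L^p$ errors of $P$ are therefore at most $C$ times those of $Q$.

Second, every irreducible $P$ compares in the same way with its lazy reversibilization $(2I+P+P^*)/4$. Giving up reversibility thus costs at most a constant factor in any of these norms.

Third, the Metropolis and Barker acceptance probabilities, $\min(1,A)$ and $A/(1+A)$, differ by a factor of at most 2. When the two samplers are irreducible, their lazy versions have comparable $L^p$ errors for every function.

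The following examples show which features of the theorem are needed.

**EXPONENTS BELOW TWO.** Let $G=\{-1,0,1\}$, $\pi(\pm1)=\alpha/2$ and $f(y)=y$. Take $P=\Pi$, so that $\mathcal E_Q\le\mathcal E_P$ for every lazy reversible $Q$. Let $Q$ fix the state 0 and exchange the states $\pm1$ with probability $1/4$. For $1\le p<2$, conditioning on the initial state gives $\|S_n^Q(f)\|_p\le\alpha^{1/p}\sqrt{3n}$. The central limit theorem gives $\|S_n^P(f)\|_p\ge c\sqrt{\alpha n}$ for large $n$. The ratio is unbounded as $\alpha\to0$. For fixed $\alpha$ and $n$, mixing $Q$ with a small multiple of $(I+\Pi)/2$ makes it irreducible and barely changes the ratio. So (2) fails for $1\le p<2$, even under the hypothesis of Corollary 1.3.

**THE MAXIMUM IN THE HYPOTHESIS.** We show that the supremum in the hypothesis of Theorem 3.3 cannot be replaced by the final value, even if the bound is assumed at all times. Let
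$$G=\{o,a_1,\dots,a_J,b_1,\dots,b_J\},\qquad w(o)=1,\quad w(a_j)=w(b_j)=4^{-j},$$
and let $\pi$ be proportional to $w$. Off the diagonal, let $w(y)\Lambda(y,z)$ be the sum of a unit flow around the cycle
$$o\to a_1\to\dots\to a_J\to b_J\to\dots\to b_1\to o$$
and a flow $1/J$ around the cycle $o\to a_1\to\dots\to a_J\to o$. Let $w(y)\Lambda'(y,z)$ equal 1 on the edges $\{a_j,b_j\}$, equal $1/J$ on the edges $\{o,a_j\}$, and vanish on all other edges.

Write $\|g\|_{(t)}=\|\int_0^tg(X_s)ds\|_2$. We claim that
$$\|g\|_{(t)}^2\le Ct\,\sigma^2(g)\quad\text{for all } t>0 \text{ and all centered } g.\tag{17}$$
Put $\alpha_j=4^j\mathbf 1_{a_j}$ and $\beta_j=4^j(\mathbf 1_{a_j}-\mathbf 1_{b_j})$. Write $g=-\Lambda'u$, and set $\Delta_j=u(a_j)-u(b_j)$ and $d_j=u(a_j)-u(o)$. Then
$$g=\sum_j\Delta_j\beta_j+\frac1J\sum_jd_j(\alpha_j-\mathbf 1_o),\qquad\sigma^2(g)\ge\sum_j\Delta_j^2+\frac1J\sum_jd_j^2.$$
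For any function $v$, Dynkin's formula gives
$$\|\Lambda v\|_{(t)}\le\|v(X_t)-v(X_0)\|_2+\big(-2t\,\pi(v\Lambda v)\big)^{1/2}.\tag{18}$$

If $v$ is the indicator of $\{a_1,\dots,a_j\}$, then $\Lambda v=(1+1/J)(\mathbf 1_o-\alpha_j)$. The mean number of jumps of $v(X)$ by time $t$ is at most $4t$. Hence $\|\alpha_j-\mathbf 1_o\|_{(t)}\le4\sqrt t$. With the Cauchy–Schwarz inequality, this handles the second sum in $g$.

In the first sum, the indices with $4^{-j}>t$ are handled by the bound $\|\cdot\|_{(t)}\le t\|\cdot\|_2$, because the $\beta_j$ have disjoint supports. Let $\sum'$ run over the other indices. Put
$$I_j=\{a_{j+1},\dots,a_J,b_J,\dots,b_j\},\qquad v=\sum\nolimits'\Delta_j\mathbf 1_{I_j}.$$
Then
$$\Lambda v=\sum\nolimits'\Delta_j\beta_j+J^{-1}\sum\nolimits'\Delta_j(\alpha_j-\alpha_J).$$
The last sum is controlled as before. Since $\pi(I_j)\le C4^{-j}$, we have $\|v\|_2^2\le Ct\sum\Delta_j^2$. Each $\Delta_j$ occurs at most twice as an increment of $v$ along the long cycle. The edge $a_J\to o$ carries the flow $1/J$ and an increment of size at most $\sum|\Delta_j|$. So $-\pi(v\Lambda v)\le C\sum\Delta_j^2$, and (18) completes the proof of (17).

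Now take $f=J^{-1/2}\sum_j\beta_j$. For every $h$,
$$|\pi(fh^2)|\le\sum_j\big(h(a_j)-h(b_j)\big)^2+\frac1J\sum_j\big(h(a_j)+h(b_j)\big)^2\le C\big(\pi h^2-\pi(h\Lambda'h)\big).$$
The largest eigenvalues of $\Lambda'\pm f/C$ are therefore at most 1. By the Feynman–Kac formula, $\|\int_0^1f(Y_s)ds\|_p\le Cp$.

For large $J$, the following event has probability at least $c/J$. The chain $X$ starts at $o$, runs through $a_1,\dots,a_J$, returns directly to $o$ before time 1 and stays there until time 1. In addition, its $J$ holding times on the way, each divided by its mean, sum to at least $J/2$. On this event, $\int_0^1f(X_s)ds\ge\sqrt J/4$. Hence
$$\Big\|\int_0^1f(X_s)\,ds\Big\|_p\ge cJ^{1/2-1/p}.$$
For each $p>2$ this is unbounded in $J$, although (17) holds with an absolute constant. We do not know the best power of the logarithm in Corollary 4.1.
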